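# Quasi-Static Channels at Finite Blocklength Without Smooth Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-static fading channels are known to have zero dispersion when the fading has a smooth density. This paper treats arbitrary fading laws. Suppose that the transmitter knows the channel, has one antenna, or uses isotropic codewords. For almost every error probability $\epsilon$ with positive outage capacity $C_\epsilon$, the gaps between the maximal rate and $C_\epsilon$ are square-summable over the blocklength if and only if $dC_\epsilon/d\epsilon>0$. For almost every such $\epsilon$, the dispersion is zero if the fading has a density, however irregular, and positive where the law of the instantaneous capacity has lower local dimension below one. If, in addition, one end of the link has a single antenna and the gain is bounded away from zero and infinity, the entropy of the quantized capacity determines the accumulated normalized mean-square gap, up to a factor of two and an additive constant. Outside these settings a density does not suffice. With two transmit antennas, one receive antenna and no transmitter knowledge, some densities arbitrarily close to Rayleigh give infinite dispersion on a whole interval of error probabilities.

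## I. Introduction

Suppose that a codeword of length $n$ is sent over a link whose gain is drawn once and then stays fixed. Let $C$ be the capacity of the realized channel and $\mu$ its law. At block error probability $\epsilon$, the usual benchmark for the maximal rate $R^*(n,\epsilon)$ is the outage capacity $C_\epsilon$, which is the $\epsilon$-quantile of $\mu$. Its accuracy is measured by the dispersion [2],
$$\limsup_{n\to\infty}\ n\left(\frac{R^*(n,\epsilon)-C_\epsilon}{\Phi^{-1}(\epsilon)}\right)^2,\qquad \epsilon\ne\tfrac12 .$$

Yang, Durisi, Koch and Polyanskiy [1] proved that the gap is $O(n^{-1}\log n)$ for sufficiently smooth fading, so that the dispersion vanishes. They contrasted this with finite mixtures of channels, where the gap has order $n^{-1/2}$, and associated the change with the passage to uncountably many states [1, Remark 3].

We ask which property of the fading law makes the convergence fast. A gap of order $n^{-1/2}$ just fails to be square-summable, and it turns out that square-summability can be characterized exactly.

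*Previous results:* The zero-dispersion theorems of [1] assume at least a continuously differentiable density. For general codes without channel state information at the transmitter (CSIT), they assume derivatives of all orders and tail bounds. Finite mixtures are treated in [3], [4]. Yagi, Han and Nomura [5] allow general mixtures of discrete channels, but constrain only the limit superior of the error probability. Their second-order formula depends only on the atom at $C_\epsilon$, and does not distinguish between nonatomic laws.

In real analysis, square-function criteria for differentiability go back to Marcinkiewicz and to Stein and Zygmund [7]; see also Carleson [8]. The closest result known to us is Orponen's [9]. It characterizes absolute continuity by summing the squared distances of $\mu$ from uniformity on shrinking intervals. The coding problem supplies less information, namely one signed displacement per scale, produced by a smoothing whose variance depends on the state. Aussedat [10] studies the Wasserstein distance between a measure and its perturbation by shifts of size $h$, and finds that it can be $o(h)$ without absolute continuity. Wu and Verdú [11] relate weak Gaussian noise to information dimension.

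*Contributions:* With CSIT, with one transmit antenna, or with isotropic codewords, we prove that for every fading law and almost every $\epsilon$ with $C_\epsilon>0$,
$$\sum_{n}\bigl(R^*(n,\epsilon)-C_\epsilon\bigr)^2<\infty\iff\frac{dC_\epsilon}{d\epsilon}>0. \tag{1}$$
This holds with or without channel state information at the receiver (CSIR). Table I summarizes the pointwise results.

**Table I.** Behavior for almost every $\epsilon$ with $C_\epsilon>0$, in the three settings above.

| $\mu$ at the point $C_\epsilon$ | Series in (1) | Dispersion |
|---|---|---|
| finite density | converges | zero |
| infinite density, local dimension $1$ | diverges | can be zero |
| lower local dimension below $1$ | diverges | positive |

For rank-one channels with gain bounded away from zero and infinity, we also determine within a factor of two how fast the series grows, after normalization and averaging over $\epsilon$. Finally, we show that for general codes without CSIT, a density need not give zero dispersion even for almost every $\epsilon$.

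*Proof techniques:* A Gaussian coupling reduces the coding problem to the motion of quantiles under smoothing. Convergence in (1) then follows from the standard Calderón–Zygmund method. For divergence, we magnify a singular measure and test a Calderón reproducing formula against intervals of small mass. The averaged result uses the Wasserstein gradient-flow structure of the heat equation [14]. The counterexample uses Baire's theorem.

*Notation:* Logarithms are natural, and $Z$ is a standard normal variable, independent of the fading, with distribution function $\Phi$. The letter $K$ denotes a positive constant that may change from line to line and never depends on $n$. We write $\mu[a,b]$ for $\mu([a,b])$ and $|I|$ for Lebesgue measure. Convergence of a series refers to its tail. We use the classical covering and differentiation theorems for measures [19] without further citation.

## II. System Model

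As in [1], the channel has $t$ transmit and $r$ receive antennas:
$$Y=XH+\mathsf W .$$
Each codeword $X\in\mathbb C^{n\times t}$ satisfies $\|X\|_F^2\le n\rho$. The noise $\mathsf W$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The matrix $H\in\mathbb C^{t\times r}$ is independent of the noise and has an arbitrary law. The rate $R^*(n,\epsilon)$ is the supremum of $n^{-1}\log M$ over codes with $M$ messages, each having error probability at most $\epsilon$ when averaged over $H$ and $\mathsf W$.

Except in Section V, we work in one of three settings, each with or without CSIR.

- **S1.** The transmitter knows $H$. Let $Q$ be the water-filling covariance matrix.
- **S2.** There is no CSIT, and all codewords satisfy $X^{\mathsf H}X=nQ$ with $Q=(\rho/t)I_t$.
- **S3.** We have $t=1$, with or without CSIT. Let $Q=\rho$.

Put $m=\min\{t,r\}$. For $u\in[0,\infty)^m$ define
$$c(u)=\sum_j\log(1+u_j),\qquad v(u)=\sum_j\bigl(1-(1+u_j)^{-2}\bigr).$$
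These satisfy $1-e^{-2c(u)}\le v(u)\le m$. Let $g$ be the vector of the $m$ largest eigenvalues of $H^{\mathsf H}QH$, and set $C=c(g)$ and $V=v(g)$. Let $\mu$ be the law of $C$, and put
$$F(x)=\mathbb P[C\le x],\qquad C_\epsilon=\sup\{x:F(x)\le\epsilon\},\qquad \epsilon_0=\mathbb P[C=0].$$

## III. Normal Approximation and Preview

For a function $\sigma\ge0$ of $H$, define
$$G_\tau(x)=\mathbb P[C+\tau\sigma Z\le x],\qquad q_\tau(\epsilon)=\sup\{x:G_\tau(x)\le\epsilon\}.$$
When $\sigma=\sqrt V$ and $\tau=n^{-1/2}$, the quantile $q_\tau(\epsilon)$ is the normal approximation proposed in [1, Sec. IV-D] and [6]. We need to control it without regularity assumptions. Let $\mathcal T_n=[(n+1)^{-1/2},n^{-1/2}]$.

**Lemma 1.** *Assume S1, S2 or S3, and let $0<a<b$. Let $\sigma\in[0,\sqrt m]$ equal $\sqrt V$ whenever $C\ge a/2$. There is a $K$ such that, for $n\ge K$, $\tau\in\mathcal T_n$ and $n^{-3}<\epsilon<1-n^{-3}$,*
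$$q_\tau(\epsilon-n^{-3})-K\frac{\log n}{n}\le R^*(n,\epsilon)\le q_\tau(\epsilon+n^{-3})+K\frac{\log n}{n},$$
*provided that both quantiles lie in $[a,b]$.*

*Proof:* See Appendix I. ∎

The gap to outage capacity is therefore close to the displacement
$$\Delta_\tau(\epsilon)=q_\tau(\epsilon)-C_\epsilon .$$
This displacement responds to an imbalance of $\mu$ between the two sides of $C_\epsilon$, at scale $\tau$. The main task is to show that a measure cannot concentrate on a null set unless such imbalances accumulate over the scales.

## IV. CSIT, Isotropic Codewords, or One Transmit Antenna

### A. Fixed Error Probability

The lower local dimension of $\mu$ at $x$ is
$$\underline d(x)=\liminf_{s\to0}\frac{\log\mu[x-s,x+s]}{\log s}.$$

**Theorem 2.** *Assume S1, S2 or S3, and let $H$ have any law. For almost every $\epsilon\in(\epsilon_0,1)$, the following hold.*

*(a) If $dC_\epsilon/d\epsilon>0$, the series in (1) converges and $R^*(n,\epsilon)=C_\epsilon+o(n^{-1/2})$.*

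*(b) If $dC_\epsilon/d\epsilon=0$, the series diverges.*

*(c) If $\underline d(C_\epsilon)<1$, the dispersion is positive.*

*In particular, the series converges for almost every $\epsilon\in(\epsilon_0,1)$ if and only if $\mu$ is absolutely continuous on $(0,\infty)$.*

*Proof:* See Appendices II and III. ∎

*Remark 1:* If $H$ has a density, so does $C$. Indeed, for fixed $H\ne0$, the value of $C$ at $\sqrt s\,H$ is concave and strictly increasing in $s>0$, hence locally bi-Lipschitz, and the claim follows in polar coordinates. Thus every fading density gives zero dispersion for almost every $\epsilon$ in S1–S3. No continuity or moment condition is needed.

### B. Averaging over the Error Probability

When $m=1$, we have $V=1-e^{-2C}$. Define the normalized mean dispersion and the entropy deficit by
$$\mathcal V_n=n\int_0^1\frac{(R^*(n,\epsilon)-C_\epsilon)^2}{1-e^{-2C_\epsilon}}\,d\epsilon,\qquad \Xi_N=\log N-2\,\mathrm{Ent}\bigl(\lfloor\sqrt N\,C\rfloor\bigr),$$
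where $\mathrm{Ent}$ denotes Shannon entropy.

**Theorem 3.** *Assume S1, S2 or S3 with $m=1$, and suppose that $\|H\|_F$ lies in a compact subset of $(0,\infty)$ almost surely. There is a $K$ such that, for all $N$,*
$$\frac12\,\Xi_N-K\le\sum_{n=1}^N\frac{\mathcal V_n}{n}\le\Xi_N+K .$$

*Proof:* See Appendix IV. ∎

*Remark 2:* Suppose also that $C$ has Rényi information dimension $d$, that is, $\mathrm{Ent}(\lfloor kC\rfloor)/\log k\to d$. Then every limit point of the logarithmic average $(\log N)^{-1}\sum_{n\le N}\mathcal V_n/n$ lies in
$$\left[\frac{1-d}{2},\ 1-d\right].$$
A channel without fading has $d=0$ and $\mathcal V_n\to1$, so the upper constant cannot be improved.

## V. General Codes Without CSIT

Without CSIT, the outage capacity involves an optimization:
$$C^{\rm no}_\epsilon=\sup\Bigl\{R:\inf_{Q\succeq0,\ \operatorname{tr}Q\le\rho}\mathbb P\bigl[\log\det(I+H^{\mathsf H}QH)<R\bigr]\le\epsilon\Bigr\}.$$
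The optimal $Q$ may place a small, sharply concentrated part of the fading law just outside the outage region. At finite blocklength, that part needs a safety margin. This can happen at infinitely many scales and for a whole interval of $\epsilon$. Let $R^*_{\rm rx}$ denote the maximal rate with CSIR only.

**Theorem 4.** *Let $t=2$, $r=1$ and $0<\epsilon_1<1/3$. Every $L^1$ neighborhood of the i.i.d. Rayleigh density contains a density for which*
$$\limsup_{n\to\infty}\sqrt n\,\bigl(C^{\rm no}_\epsilon-R^*_{\rm rx}(n,\epsilon)\bigr)=\infty\qquad\text{for every }\epsilon\in[\epsilon_1,1/3].$$

*Proof:* See Appendix V. ∎

The same conclusion holds without CSIR, since the rate can only decrease. By Remark 1, these same channels have zero dispersion for almost every $\epsilon$ once CSIT is provided.

## VI. Examples

### A. A Direct Path with Decaying Echoes

Let $t=r=1$ and $H=h_0+\sum_{k\ge1}\pm\lambda^k$, with independent fair signs, $0<\lambda<1$ and $h_0>\lambda/(1-\lambda)$. Then $\mu$ is a bi-Lipschitz image of a Bernoulli convolution. It has no atoms.

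- For $\lambda=1/3$, its dimension is $\log2/\log3$. The dispersion is positive for almost every $\epsilon$, and the limit points in Remark 2 lie between $0.18$ and $0.37$.
- For almost every $\lambda\in(1/2,1)$, it is absolutely continuous [15]. The dispersion is then zero for almost every $\epsilon$.
- For $\lambda=(\sqrt5-1)/2$, its local dimension is almost surely a constant below one [16], [17]. The dispersion is positive for almost every $\epsilon$, although the outage probability is continuous and strictly increasing on an interval that carries all of $\mu$.

### B. Zero Dispersion Without a Density

Square-summability in (1) cannot be replaced by zero dispersion.

**Proposition 5.** *For $t=r=1$, there is a fading law for which $\mu$ is singular and $R^*(n,\epsilon)=C_\epsilon+o(n^{-1/2})$ for every $\epsilon\in(0,1)$.*

*Proof:* By [8], [18], there is a singular probability measure $\mu$ on $[1,2]$ such that $\mu(I)/\mu(I')\to1$, uniformly over adjacent subintervals of equal length, as that length tends to zero. Take $C\sim\mu$, and put $x=C_\epsilon\in(1,2)$ and $b_\tau=\mu[x,x+\tau]$.

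As $\tau\to0$, the measures $\mu(x+\tau\,\cdot)/b_\tau$ converge vaguely to Lebesgue measure. Repeated doubling gives $\mu[x-y\tau,x+y\tau]\le Ky^2b_\tau$ for $y\ge1$. This controls the tails, and it also shows that $b_\tau\ge\tau^2/K$. Since $\sigma=\sqrt V$ is a continuous function of $C$ and $Z$ is symmetric, we obtain
$$\bigl(G_\tau(x+\tau y)-\epsilon\bigr)/b_\tau\to y\qquad\text{for every }y\in\mathbb R .$$
For $\tau=n^{-1/2}$ we have $n^{-3}=o(b_\tau)$. Hence $q_\tau(\epsilon\pm n^{-3})=x+o(\tau)$, and Lemma 1 applies. ∎

## VII. Conclusion

In settings S1–S3, absolute continuity of $\mu$ on $(0,\infty)$ is equivalent to square-summable convergence to outage capacity for almost every $\epsilon>\epsilon_0$. A drop in local dimension forces positive dispersion at almost every affected $\epsilon$. For general codes without CSIT, a fading density can coexist with infinite dispersion.

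We have not characterized the singular laws of dimension one that have zero dispersion, nor found the best lower constant in Theorem 3. A replacement for (1) for general codes without CSIT also remains open.

## Appendix I. Proof of Lemma 1 (Normal Approximation)

Let $G$ be the distribution function of $C+\sqrt{V/n}\,Z$, and let $\kappa=Kn^{-1}\log n$. We prove that, for large $n$ and $R\in[3a/4,b+1]$,
$$G(R+\kappa)+2n^{-4}\le\epsilon\ \Longrightarrow\ R^*(n,\epsilon)\ge R\ \Longrightarrow\ G(R-\kappa)-3n^{-4}\le\epsilon. \tag{2}$$

This suffices. Outside an event of probability $n^{-4}$ we have $|Z|\le K\sqrt{\log n}$. In that case, varying $\tau$ in $\mathcal T_n$ moves $C+\tau\sigma Z$ by less than $1/n$. Also $C+\tau\sigma Z<2a/3$ on $\{C<a/2\}$, whatever the value of $\sigma$. Inverting the distribution functions in (2) therefore gives the lemma. Setting S3 lies between S2 without CSIR and S1 with CSIR, so it needs no separate argument.

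### A. Coupling

For $j\le m$, let $W_j\sim\mathcal{CN}(0,1)$ and $\Gamma_j\sim\mathrm{Gamma}(n-1,1)$ be independent. By the Komlós–Major–Tusnády theorem [12], a sum of $n$ i.i.d. variables with an exponential moment can be coupled to a Gaussian of the same mean and variance so that their difference exceeds $K\log n+y$ with probability at most $Ke^{-y/K}$. Couple each $\Gamma_j$ separately in this way to a standard normal $N_j$. The event
$$\mathcal E=\bigl\{|W_j|,|N_j|\le K\sqrt{\log n},\ \ |\Gamma_j-n-\sqrt nN_j|\le K\log n\ \text{ for all }j\bigr\}$$
then has probability at least $1-n^{-4}$. For each $u$ we can write
$$\sum_j\frac{2\sqrt{u_j}\operatorname{Re}W_j-u_jN_j}{1+u_j}=\sqrt{v(u)}\,Z, \tag{3}$$
where $Z$ is standard normal and $|Z|\le K\sqrt{\log n}$ on $\mathcal E$.

### B. Achievability

We use the angle decoder of [1]. Define
$$L_n=\sum_j\log\frac{|\sqrt{ng_j}+W_j|^2+\Gamma_j}{\Gamma_j}.$$
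Suppose that $R'>0$, $0<\eta<\epsilon$ and $\mathbb P[L_n<R']\le\epsilon-\eta$. Then there is a code without CSIR that has error probability at most $\epsilon$ and
$$M\ge\eta\,n^{-rt}e^{(n-t-r)R'} .$$
For S1, this is [1, Th. 1] combined with the two nonasymptotic estimates that open [1, App. V]. For S2, see [1, Th. 4, Apps. IX and X]. These bounds use no regularity of the fading law.

Expanding the logarithms and using (3) gives $L_n=C+\sqrt{V/n}\,Z+O(n^{-1}\log n)$ on $\mathcal E$, uniformly in $g$. Taking $\eta=n^{-4}$ and $R'=R+\kappa/2$, with $K$ large, proves the first implication in (2).

### C. Converse

Consider a code with $M\ge e^{nR}$ and a uniform message, and give $H$ to the receiver. Multiply $Y$ by the matrix of right singular vectors of $H$. Only $m$ columns $Y_j$ of the result carry signal. Let $nu_j$ be their signal energies. Let $W_j$ be the noise component along the signal in column $j$, and $\Gamma_j$ the remaining noise energy in that column.

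For $\hat u\in(n^{-1}\mathbb Z\cap[0,e^{b+3}])^m$, consider the output law with independent columns $\mathcal{CN}(0,(1+\hat u_j)I_n)$. Let $\imath$ be the log-likelihood ratio of the channel with respect to the uniform mixture of these $O(n^m)$ laws. If $c(u)\le b+2$, rounding $u$ upward to the grid gives, on $\mathcal E$,
$$\begin{aligned}\imath&\le nc(u)+\sum_j\Bigl(\frac{\|Y_j\|^2}{1+u_j}-|W_j|^2-\Gamma_j\Bigr)+K\log n\\&\le nc(u)+\sqrt{nv(u)}\,Z+K\log n .\end{aligned}$$
If $c(u)>b+2$, then $c(u)+\sqrt{v(u)/n}\,Z>R$ on $\mathcal E$.

The information-spectrum converse [13] states that $\epsilon\ge\mathbb P[\imath\le\log M-y]-e^{-y}$ for all $y>0$. With $y=4\log n$ it yields
$$\epsilon\ge\mathbb P\Bigl[c(u)+\sqrt{v(u)/n}\,Z\le R-K\frac{\log n}{n}\Bigr]-2n^{-4}. \tag{4}$$
Here $Z$ is independent of the message and of $H$. Inequality (4) holds for every code that meets the power constraint.

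In S2 we have $u=g$, and (2) follows. In S1, the vector $u$ lies in a convex set on which $g$ maximizes $c$. If $a/2\le C\le b+2$, this set lies in a fixed cube, where $c$ is strongly concave, and $V$ is bounded below. Hence
$$c(u)\le C-\|u-g\|^2/K,\qquad \bigl|\sqrt{v(u)}-\sqrt V\bigr|\le K\|u-g\| .$$
Maximizing over $\|u-g\|$ gives
$$c(u)+\sqrt{v(u)/n}\,Z\le C+\sqrt{V/n}\,Z+KZ^2/n .$$
On $\mathcal E$, the event in (4) always occurs if $C<a/2$, and the event $C+\sqrt{V/n}\,Z\le R$ never occurs if $C>b+2$. This proves the second implication in (2). ∎

## Appendix II. Proof of the Convergence Part of Theorem 2

### A. Reduction to a Square Function

Restrict $\epsilon$ to a compact subinterval of $(\epsilon_0,1)$. Choose $a>0$ and $b$ so that all quantiles used below lie in $[a,b]$ for large $n$. Put $\sigma=\sqrt V$ on $\{C\ge a/2\}$ and $\sigma=1$ elsewhere. Then $\sigma_0\le\sigma\le\sigma_1$ for some positive constants.

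Apply Lemma 1 at $\epsilon\pm n^{-3}$. For all $\tau\in\mathcal T_n$, this gives
$$|R^*(n,\epsilon)-q_\tau(\epsilon)|\le K\frac{\log n}{n}+e_n(\epsilon),$$
where $e_n(\epsilon)=R^*(n,\epsilon+n^{-3})-R^*(n,\epsilon-n^{-3})$. Since $R^*(n,\cdot)$ is monotone and bounded on this range, $\int e_n\le Kn^{-3}$. Thus $\sum_n ne_n<\infty$ almost everywhere, and for almost every $\epsilon$,
$$\sup_{\tau\in\mathcal T_n}\bigl|R^*(n,\epsilon)-C_\epsilon-\Delta_\tau(\epsilon)\bigr|=O(n^{-1}\log n).$$
Because $\int_{\mathcal T_n}\tau^{-3}d\tau=1/2$, the series in (1) converges exactly when
$$\int_0^1\Delta_\tau(\epsilon)^2\,\frac{d\tau}{\tau^3}<\infty. \tag{5}$$
Likewise, the dispersion is zero exactly when $\Delta_\tau(\epsilon)=o(\tau)$.

Call $x$ *regular* if $0<F'(x)<\infty$, and *singular* if $\mu[x-s,x+s]/s\to\infty$ as $s\to0$. The absolutely continuous and singular parts of $\mu$ are its restrictions to these two sets. The singular points form a Lebesgue null set. The map $\epsilon\mapsto C_\epsilon$ sends Lebesgue measure to $\mu$. Its derivative, which exists almost everywhere, is $1/F'(C_\epsilon)$ when $C_\epsilon$ is regular and $0$ when $C_\epsilon$ is singular. In particular, the last assertion of Theorem 2 follows from (a) and (b).

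Let $\psi(y)=\Phi(y)-\mathbf 1\{y\ge0\}$ and $p_\tau=G_\tau'$, and define
$$D_\tau(x)=G_\tau(x)-F(x)=\mathbb E\,\psi\Bigl(\frac{x-C}{\tau\sigma}\Bigr),\qquad M_\tau(x)=\sup_{s\ge\tau}\frac{\mu[x-s,x+s]}{s}.$$
The Gaussian kernel is bounded below on compact sets, and its tails can be summed over dyadic shells around $x$. Hence, for $|y-x|\le\tau$,
$$\frac{\mu[x-\tau,x+\tau]}{K\tau}\le p_\tau(y)\le KM_\tau(x),\qquad \frac{|D_\tau(x)|}{\tau}+|\partial_\tau D_\tau(x)|\le KM_\tau(x). \tag{6}$$
Here $K$ depends only on $\sigma_0$ and $\sigma_1$.

### B. Proof of Part (a)

Write $\|f\|_*^2=\int_0^\infty f_\tau^2\,\tau^{-3}d\tau$. We first show that $\|D(x)\|_*<\infty$ for almost every $x$.

Fix $\lambda>0$, and let $I_j$ be the maximal dyadic intervals with $\mu(I_j)>\lambda|I_j|$. Their total length is at most $1/\lambda$. When $C\in I_j$, let $\tilde C$ be an independent uniform point of $I_j$. Otherwise let $\tilde C=C$. Then $\tilde C$ has a density bounded by $2\lambda$. Define $\tilde D_\tau$ from the pair $(\tilde C,\sigma)$.

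Let $f_w$ be the density of $\mathbb P[\tilde C\in\cdot\,,\ \sigma>w]$, so that $\|f_w\|_2^2\le2\lambda$. The Fourier transform of $\tilde D_\tau$ at $\zeta$ is
$$\frac{\mathbb E\bigl[e^{-i\zeta\tilde C}(e^{-(\sigma\tau\zeta)^2/2}-1)\bigr]}{i\zeta}=i\tau\int_0^{\sigma_1}w\tau\zeta\,e^{-(w\tau\zeta)^2/2}\,\hat f_w(\zeta)\,dw .$$
We have $\int_0^\infty(w\tau\zeta)^2e^{-(w\tau\zeta)^2}d\tau/\tau=1/2$. Plancherel's theorem and Minkowski's inequality therefore give $\int\|\tilde D(x)\|_*^2\,dx\le K\lambda$.

Now let $x$ lie outside all the tripled intervals $3I_j$, and put $d_j=\operatorname{dist}(x,I_j)$. Moving $C$ within $I_j$ changes $\psi((x-C)/(\tau\sigma))$ by at most $|I_j|\,\Phi'(d_j/(\tau\sigma))/(\tau\sigma)$. Hence
$$\|D(x)-\tilde D(x)\|_*\le K\sum_j\mu(I_j)\,|I_j|\,d_j^{-2}.$$
The integral of the right side over these $x$ is at most $K$. So $\|D(x)\|_*$ is finite almost everywhere outside a set of measure $3/\lambda$. Letting $\lambda\to\infty$ proves the claim.

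For almost every $\epsilon$ with $dC_\epsilon/d\epsilon>0$, the point $x=C_\epsilon$ is thus regular and satisfies $\|D(x)\|_*<\infty$. By (6), $D_\tau(x)$ is Lipschitz in $\tau$. If $|D_\tau(x)|\ge\delta\tau$ held along a sequence $\tau\to0$, infinitely many disjoint intervals would each contribute a fixed amount to $\|D(x)\|_*^2$. Therefore $D_\tau(x)=o(\tau)$.

Also by (6), $p_\tau\ge F'(x)/K$ on $[x-\tau,x+\tau]$ for small $\tau$. Since $G_\tau(x)=\epsilon+D_\tau(x)$, we obtain $|\Delta_\tau(\epsilon)|\le K|D_\tau(x)|/F'(x)$ for small $\tau$. This proves both (5) and $\Delta_\tau(\epsilon)=o(\tau)$. ∎

## Appendix III. Proof of the Divergence Parts of Theorem 2

We keep the reduction of Appendix II-A. Suppose first that $x$ is an atom and $F(x-)<\epsilon<F(x)$. Then
$$G_\tau(x+\tau y)\to F(x-)+\mathbb E\bigl[\Phi(y/\sigma)\mathbf 1\{C=x\}\bigr].$$
So $\Delta_\tau(\epsilon)/\tau$ has a nonzero limit unless $\epsilon$ is the midpoint of the jump. This proves (b) and (c) at atoms.

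If $x$ is not an atom, write $\Delta_\tau(x)$ for the solution of $G_\tau(x+\Delta_\tau(x))=F(x)$. This agrees with $\Delta_\tau(\epsilon)$ when $x=C_\epsilon$. Using the bound on $p_\tau$ in (6) when $|\Delta_\tau|\le\tau$, and the bound on $D_\tau$ otherwise, we get
$$|D_\tau(x)|\le KM_\tau(x)\,|\Delta_\tau(x)|. \tag{7}$$

### A. Magnification

Let $0<\alpha\le1$. Let $A$ be a compact set without atoms, with $\mu(A)>0$, such that
$$\limsup_{s\to0}s^{-\alpha}\mu[x-s,x+s]=\infty\qquad\text{for all }x\in A .$$
Let $\omega$ be the restriction of $\mu$ to the complement of $A$. Choose $x_0\in A$ at which $A$ has $\mu$-density one.

There are radii $\varrho_k\to0$ at which $s^{-\alpha}\mu[x_0-s,x_0+s]$ is at least half its supremum over $s\ge\varrho_k$. To find them, take near-maximizers over $s\ge1/k$. Move $x_0$ to the origin, divide lengths and $\tau$ by $\varrho_k$, and divide masses by $\mu[x_0-\varrho_k,x_0+\varrho_k]$.

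We keep the same symbols for the rescaled objects. From now on, $o(1)$ refers to $k\to\infty$, and constants do not depend on $k$. Inequalities (6) and (7) remain valid, $0\in A$, and
$$\mu[-1,1]=1,\qquad \mu[-s,s]\le2s^\alpha\ \ (s\ge1),\qquad \omega[-s,s]=o(1)\ \ (s\text{ fixed}). \tag{8}$$

### B. Proof of Part (c)

Suppose that (c) fails. Egorov's theorem gives a set $A$ as above, with $\alpha<1$, on which $\Delta_\tau/\tau\to0$ uniformly. After magnification, $\sup_A|\Delta_\tau|=o(1)$ for each fixed $\tau\ge2$.

Let $y_-$ and $y_+$ be the extreme points of $A\cap[-1,1]$. By (6) and (8),
$$1-o(1)=F(y_+)-F(y_-)\le G_\tau(2)-G_\tau(-2)\le K\tau^{\alpha-1}.$$
This is impossible if $\tau$ was chosen large. ∎

### C. Proof of Part (b)

Suppose that (b) fails. Egorov's theorem gives a set $A$ as above, with $\alpha=1$ and $|A|=0$, on which the integral (5) converges uniformly. The measure $\Delta_\tau^2\tau^{-3}d\tau$ is invariant under magnification, so
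$$\eta^2:=\sup_{x\in A}\int_0^2\Delta_\tau(x)^2\,\frac{d\tau}{\tau^3}=o(1). \tag{9}$$

For a point $y$, let $y_-\le y\le y_+$ be its nearest neighbors in $A$, when they exist. Since $F$ and $G_\tau$ are nondecreasing and $A$ has no atoms,
$$|D_\tau(y)|\le|D_\tau(y_-)|+|D_\tau(y_+)|+\omega[y_-,y_+]. \tag{10}$$

We construct a quantity $J$ that stays below a negative constant but tends to zero.

*Step 1: The measure is spread out at fixed scales.* We claim that, for some $c_0>0$ and uniformly over intervals $I\subset[-4,4]$,
$$\mu(I)\ge c_0|I|-o(1). \tag{11}$$

Fix a large $L$, and suppose that $A$ misses $[4,L]$. Let $x\in[0,4)$ be its last point before $L$. For $\tau\in[1,2]$,
$$D_\tau(x)\le-\Phi(-5/\sigma_0)\,\mu[-1,x]+\omega[x,L]+\int_{y>L}\Phi\Bigl(\frac{4-y}{2\sigma_1}\Bigr)\mu(dy).$$
By (8), $\mu[-1,x]\ge1-o(1)$, the second term is $o(1)$, and the integral is uniformly small when $L$ is large. So $D_\tau(x)$ stays below a negative constant, contradicting (7) and (9).

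Hence, for large $k$, the set $A$ meets $[4,L]$, and similarly $[-L,-4]$. Now (7)–(10) give $\int_1^2|D_\tau(y)|\,d\tau=o(1)$, uniformly for $|y|\le4$. Since $\mu[-1,1]=1$, we have $p_\tau\ge c_0$ on $[-4,4]$ for $\tau\in[1,2]$. Averaging the identity $F=G_\tau-D_\tau$ over these $\tau$ proves (11).

*Step 2: A reproducing formula.* Let $U$ be an independent variable with the triangular density $\varphi$ on $[-1,1]$. For fixed $\sigma$, let $\varphi^\sigma$ be the density of $U+\sigma Z$, and put
$$\Theta^\sigma(y)=\frac{\mathbb P[|U+\sigma Z|>|y|]-\mathbb P[|U|>|y|]}{2|y|},\qquad \Theta^\sigma_T(y)=\frac1T\,\Theta^\sigma\Bigl(\frac yT\Bigr).$$
Shifting a symmetric unimodal density cannot increase the mass of a centered interval, so $\Theta^\sigma\ge0$. Uniformly for $\sigma\in[\sigma_0,\sigma_1]$, we have $\Theta^\sigma\ge c_1>0$ on $1\le|y|\le2$. Also $\|\Theta^\sigma\|_1\le c_2$, because $\Theta^\sigma$ is bounded and has Gaussian tails. The substitution $\tau\mapsto|y|/\tau$ shows that
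$$\int_T^\infty(\varphi-\varphi^\sigma)(y/\tau)\,\frac{d\tau}{\tau^2}=\Theta^\sigma_T(y). \tag{12}$$

Fix $T\le1$. Let $\chi\ge0$ be Lipschitz and supported in $[-2,2]$. Put $\chi_\tau(y)=\mathbb E\,\chi(y+\tau U)$ and
$$J=\int_0^T\!\!\int D_\tau(y)\,\chi_\tau'(y)\,dy\,\frac{d\tau}{\tau}.$$
The integral converges absolutely, since $\|D_\tau\|_1=O(\tau)$ for each $k$. Let $\bar\mu$ be the rescaled joint law of $(C,\sigma)$. Integration by parts turns the inner integral into
$$\int\bigl(\chi_\tau(x)-\mathbb E\,\chi_\tau(x+\tau\sigma Z)\bigr)\,\bar\mu(dx,d\sigma).$$
Integrate this over $\tau\in[T',T]$ using (12), and let $T'\to0$. The result is
$$J=\int\Bigl(\|\Theta^\sigma\|_1\,\chi(x)-(\Theta^\sigma_T*\chi)(x)\Bigr)\,\bar\mu(dx,d\sigma).$$
The subtracted term integrates to at least $(c_1/T)\int\chi(y)\,\mu[y+T,y+2T]\,dy$. So (11) gives, uniformly in $\chi$,
$$J\le c_2\int\chi\,d\mu-\bigl(c_0c_1-o(1)\bigr)\int\chi\,dy. \tag{13}$$

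*Step 3: Choice of the test function.* Let $\beta=\min\{1,\ c_0/2,\ c_0c_1/(4c_2)\}$. By (8), the Hardy–Littlewood maximal inequality and $|A|=0$, there are a constant $\Lambda\ge1$, numbers $\theta=o(1)$ and a set $E\subset[-1,1]\setminus A$ with $|E|\ge1$ such that, for $x\in E$,
$$\mu[x-s,x+s]\le\Lambda s\ \ (s>0),\qquad \omega[x-s,x+s]\le\theta s\ \ (0<s\le3). \tag{14}$$
Put $B=2\Lambda/\beta$ and $T=1/B$.

Call a radius $s\in(0,3]$ *light* at $x$ if one of $[x-s,x]$ and $[x,x+s]$ has $\mu$-mass at most $\beta s$. For large $k$, all small radii are light at each $x\in E$, because $x\notin A$ and $\theta<\beta$. By (11), light radii are uniformly $o(1)$. At each $x\in E$, choose a light radius that exceeds half the supremum of the light radii.

Vitali's covering lemma gives finitely many of these points $x_j$ and radii $s_j$ such that the intervals $[x_j-s_j,x_j+s_j]$ are disjoint and $1/11\le\sum_js_j\le2$. By construction, no radius in $[2s_j,3]$ is light at $x_j$.

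Let $\chi^j$ be the tent function of height one on a light half of the $j$th interval, and let $\chi=\sum_j\chi^j$. Then
$$0\le\chi\le1,\qquad \int\chi\,dy\ge\frac1{22},\qquad \int\chi\,d\mu\le2\beta\int\chi\,dy .$$
Inequality (13) now gives $\limsup_kJ<0$.

*Step 4: $J$ tends to zero.* Fix $\delta\in(0,1)$. The constants $K$ below do not depend on $\delta$. Let
$$\Omega=\bigcup_j\bigl\{(y,\tau):\ \delta s_j\le\tau\le T,\ |y-x_j|\le s_j+\tau\bigr\}.$$

Outside $\Omega$, only tents with $\tau<\delta s_j$ contribute to $\chi'_\tau(y)$. Each contribution is bounded by $2/s_j$ and supported in $|y-x_j|\le2s_j$. For $\tau\le s_j$, (14) gives
$$\int_{|y-x_j|\le2s_j}|D_\tau(y)|\,dy\le K\tau\,\mu[x_j-4s_j,x_j+4s_j]+Ks_j\int_{|x-x_j|>4s_j}\frac{\tau^2\,\mu(dx)}{|x-x_j|^2}\le K\tau s_j .$$
The part of $J$ outside $\Omega$ is therefore at most $K\sum_j\delta s_j\le K\delta$ in absolute value.

For the part inside $\Omega$, fix $y$. Let $\ell$ be the least $\tau$ with $(y,\tau)\in\Omega$, and let $j$ be an index that attains it. With $s=s_j+\ell$, we have
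$$|y-x_j|\le s\le2\ell/\delta,\qquad 2s_j\le Bs\le3 .$$
The radius $Bs$ is not light, so each half of $[x_j-Bs,x_j+Bs]$ has mass greater than $2\Lambda s$. By (14), the central interval of radius $s$ carries at most $\Lambda s$, and $\omega$ contributes at most $\theta Bs<\Lambda s$. Hence $A$ meets both halves outside the central interval, and $y_\pm$ lie within $Bs$ of $x_j$.

It follows from (14) that $M_\tau(y_\pm)\le K/\delta$ for $\tau\ge\ell$, and that $\omega[y_-,y_+]\le K\theta\ell/\delta$. Then (7), (9) and (10) yield
$$\int_\ell^TD_\tau(y)^2\,\frac{d\tau}{\tau^3}\le K\,\frac{\eta^2+\theta^2}{\delta^2}.$$
On $\Omega$ we have $|y|\le3$. Since $\hat\varphi(\zeta)=O(\zeta^{-2})$, Plancherel's theorem gives
$$\iint\chi_\tau'(y)^2\,\tau\,dy\,d\tau\le K\|\chi\|_2^2\le K .$$
Applying the Cauchy–Schwarz inequality on $\Omega$, we conclude that
$$|J|\le K\delta+K(\eta+\theta)/\delta .$$
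Letting $k\to\infty$ and then $\delta\to0$ shows that $J\to0$. This contradicts Step 3. ∎

## Appendix IV. Proof of Theorem 3 (Entropy Bounds)

Norms in this appendix refer to $L^p(0,1)$ in the variable $\epsilon$. Recall that the Wasserstein distance $\mathsf W_p$ on the line is the $L^p$ distance between quantile functions. Take $\sigma=\sqrt V$.

*Step 1: Reduction to constant variance.* The noiseless received signal has energy at most $Kn$. Every conditional output density is therefore at most $e^{Kn}e^{-\|Y\|_F^2/2}$. Integrating over the decoding sets gives $(1-\epsilon)M\le e^{Kn}$. Hence $\|R^*(n,\cdot)\|_4\le K$.

For large $n$, Lemma 1 applies on $[2n^{-3},1-2n^{-3}]$ with fixed $a$ and $b$. On this interval, $q_\tau(\cdot+n^{-3})-q_\tau(\cdot-n^{-3})$ is bounded and has integral $O(n^{-3})$. Using Hölder's inequality on the two remaining end intervals, we obtain
$$\|R^*(n,\cdot)-q_\tau\|_2\le Kn^{-3/4},\qquad\tau\in\mathcal T_n .$$

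Choose an increasing $\Psi:\mathbb R\to\mathbb R$ with $\Psi'(x)=(1-e^{-2x})^{-1/2}$ on the support of $\mu$, and with $\Psi'$, $1/\Psi'$ and $\Psi''$ bounded. Put $S=\Psi(C)$. Let $\nu_s$ be the law of $S+\sqrt s\,Z$, and let $w(s)=\mathsf W_2(\nu_0,\nu_s)\le\sqrt s$. Taylor's theorem gives
$$\Psi(C+\tau\sigma Z)=S+\tau Z+O(\tau^2Z^2),\qquad \Psi(q_\tau)-\Psi(C_\epsilon)=\Psi'(C_\epsilon)\Delta_\tau+O(\Delta_\tau^2).$$
Moreover $\|\Delta_\tau\|_4\le K\tau$, since this norm is the $\mathsf W_4$ distance between $C$ and $C+\tau\sigma Z$. Thus $\sqrt{\mathcal V_n/n}=w(\tau^2)+O(n^{-3/4})$ for $\tau\in\mathcal T_n$. Squaring and summing gives
$$\sum_{n\le N}\frac{\mathcal V_n}{n}=\int_{1/N}^1\frac{w(s)^2}{s^2}\,ds+O(1). \tag{15}$$

*Step 2: Comparison with Fisher information.* Let $h(s)$ and $I(s)$ be the differential entropy and Fisher information of $\nu_s$. We use de Bruijn's identity $h'=I/2$ and the bound $I(s)\le1/s$. We also use two standard properties of the heat flow [14, Chs. 8 and 11], namely its speed bound and its evolution variational inequality:
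$$w(s)\le\frac12\int_0^s\sqrt{I(y)}\,dy,\qquad \frac{d}{dy}\mathsf W_2^2(\nu_y,\nu_s)\le h(y)-h(s)\quad\text{for a.e. }y>0 .$$
Integrating the second over $(0,s)$ and applying Cauchy–Schwarz to the first, we get
$$\frac12\int_0^sy\,I(y)\,dy\le w(s)^2\le\frac{\sqrt s}{2}\int_0^s\sqrt y\,I(y)\,dy .$$
Divide by $s^2$, integrate over $[1/N,1]$ and exchange the integrals. Since $I(y)\le1/y$,
$$\frac12\int_{1/N}^1I(y)\,dy-\frac12\le\int_{1/N}^1\frac{w(s)^2}{s^2}\,ds\le\int_{1/N}^1I(y)\,dy+2. \tag{16}$$

*Step 3: Quantized entropy.* Put $S_N=\lfloor\sqrt NS\rfloor$ and $Y_N=\sqrt NS+Z$. The conditional differential entropy of $Y_N$ given $S_N$ is bounded above and below. Also $\mathrm{Ent}(S_N\mid Y_N)\le\mathrm{Ent}(S_N-\lfloor Y_N\rfloor)\le K$. Hence
$$h(1/N)=\mathrm{Ent}(S_N)-\tfrac12\log N+O(1).$$
Because $\Psi$ is bi-Lipschitz, $\mathrm{Ent}(S_N)=\mathrm{Ent}(\lfloor\sqrt NC\rfloor)+O(1)$. De Bruijn's identity gives $\int_{1/N}^1I(y)\,dy=\Xi_N+O(1)$. Together with (15) and (16), this proves the theorem. ∎

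## Appendix V. Proof of Theorem 4 (Infinite Dispersion Without CSIT)

Here $Q$ ranges over positive semidefinite matrices of trace at most $\rho$, and $u=H^{\mathsf H}QH$. For a law $\pi$ of $H$, put
$$F_\pi(Q,R)=\mathbb P[c(u)<R],\qquad P_{\pi,n}(Q,R)=\mathbb P\bigl[c(u)+\sqrt{v(u)/n}\,Z\le R\bigr].$$
Omitting the argument $Q$ means taking the infimum over $Q$. These quantities are $1$-Lipschitz in $\pi$ with respect to total variation.

*Step 1: Excluding nearly singular $Q$.* Let $\pi_0$ be the Rayleigh law, and put $z=(e^R-1)/\rho$. If $Q$ is singular and $0<z\le1$, then
$$F_{\pi_0}(Q,R)\ge1-e^{-z}>1-(1+2z)e^{-2z}=F_{\pi_0}(\rho I/2,R).$$
Let $R_2=\log(1+\rho)$. In an eigenbasis of $Q$ we have $u\le\rho\max_i|H_i|^2$, so $F_{\pi_0}(R_2)\ge(1-e^{-1})^2>1/3$. Choose $R_1>0$ with $F_{\pi_0}(R_1)<\epsilon_1$.

By continuity and compactness, there is a $\gamma>0$ such that every $\pi$ within total variation $\gamma$ of $\pi_0$ satisfies $F_\pi(R_1)<\epsilon_1$, $F_\pi(R_2)>1/3$, and
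$$F_\pi(Q,R-\gamma)\ge F_\pi(R)+\gamma\qquad\text{if }\lambda_{\min}(Q)\le\gamma\text{ and }R\in[R_1,R_2]. \tag{17}$$

*Step 2: The category argument.* Let $\mathcal B$ be the set of densities at distance less than $\gamma$ from $\pi_0$. It is an open subset of a complete metric space. Let $\mathcal O_k$ consist of those $\pi\in\mathcal B$ for which some $n\ge k^4$ satisfies
$$\inf_{R\in[R_1,R_2]}\sqrt n\,\Bigl(P_{\pi,n}\bigl(R-k/\sqrt n\bigr)-F_\pi(R)\Bigr)>1. \tag{18}$$
Each $\mathcal O_k$ is open. We show below that it is dense, so that $\bigcap_k\mathcal O_k$ is dense in $\mathcal B$ by Baire's theorem.

Let $\pi$ lie in this intersection, and let $\epsilon\in[\epsilon_1,1/3]$. For large $k$, take $n$ as in (18). If $R\in[R_1,R_2]$ and $F_\pi(R)>\epsilon$, then (4) and (18) give
$$R^*_{\rm rx}(n,\epsilon)\le R-\frac{k}{\sqrt n}+K\frac{\log n}{n}.$$
The infimum of these $R$ is $C^{\rm no}_\epsilon$. Letting $k\to\infty$ gives the conclusion of the theorem.

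*Step 3: An atomic perturbation satisfies (18).* Smooth compactly supported densities $f$ are dense in $\mathcal B$. Fix such an $f$ and a small $\delta>0$. Let $A=2\rho/(e^{R_1}-1)$. Let $\pi$ consist of $(1-\delta)f$ together with $N$ atoms of mass $\delta/N$ at the points
$$h_i=\bigl(\sqrt{N/(iA)},\,0\bigr)^{\mathsf T},\qquad 1\le i\le N .$$
For small $\delta$, this law satisfies (17). At rate $R$, atom $i$ avoids outage exactly when $Q_{11}\ge i\ell$, where $\ell=(e^R-1)A/N$. We call the numbers $i\ell$ thresholds. They extend at least to $2\rho$.

If $\lambda_{\min}(Q)>\gamma$, put $Q_s=Q+s\operatorname{diag}(1,-1)$ for $|s|\le\gamma/2$, and $S(s)=(1-\delta)F_f(Q_s,R)$. A linear change of variables shows that $F_f$ is smooth for $Q\succ0$ and $R>0$. So $|S''|\le K_f$, uniformly in $Q$ and $R$. Choose $N$ so large that $\ell\le\gamma/2$ and $K_f\ell^2\le\delta/(4N)$ for all $R\in[R_1,R_2]$.

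Fix a large $L$, and write $P=P_{\pi,n}(Q,R-k/\sqrt n)$. The following estimates are uniform in $Q$ and $R$ as $n\to\infty$. If $\lambda_{\min}(Q)\le\gamma$, then (17) gives $P\ge F_\pi(R)+\gamma-o(1)$.

Otherwise, the smooth part contributes at least $S(0)-K/\sqrt n$ to $P$, with $K$ independent of $L$. Each atom whose threshold exceeds $Q_{11}+n^{-1/4}$ contributes its whole mass, up to $o(1/n)$. There are three cases.

1. *Some threshold lies in $[Q_{11}-L/\sqrt n,\ Q_{11}+n^{-1/4}]$.* Its atom contributes at least a constant $c_L>0$ to $P$, but avoids outage under $Q_s$ with $s=n^{-1/4}$. Hence $P\ge F_\pi(Q_s,R)+c_L-o(1)$.

2. *No threshold lies there, and $S'(0)<\delta/(2N\ell)$.* Then $P\ge F_\pi(Q,R)-K/\sqrt n$. Passing to $Q_\ell$ takes one more atom out of outage, and lowers the total outage probability by at least $\delta/(4N)$.

3. *No threshold lies there, and $S'(0)\ge\delta/(2N\ell)$.* Again $P\ge F_\pi(Q,R)-K/\sqrt n$. Passing to $Q_{-L/\sqrt n}$ puts no further atom in outage, and lowers the outage probability by at least $\delta L/(2N\ell\sqrt n)-O(1/n)$.

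Choose $L$ large and then $n\ge k^4$ large. In every case $P\ge F_\pi(R)+2/\sqrt n$.

*Step 4: Removing the atoms.* Keep $n$ fixed. Spread atom $i$ uniformly over the ball of radius $\eta^2$ centered at $(1+\eta)h_i$. For small $\eta$, this does not increase $F_\pi(Q,R)$ for any $Q$ or any $R\in[R_1,R_2]$. By uniform continuity, it changes $P$ by an arbitrarily small amount. The resulting density satisfies (18) and lies within $\delta$ of $f$. Hence $\mathcal O_k$ is dense. ∎
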